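\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\unit}{\mathbf{1}}
\newcommand{\mbS}{\mathbb{S}}
\newcommand{\beps}{\bar\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erank}{r}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\poly}{poly}
\def\bfSigma{\boldsymbol{\Sigma}}
\def\bfA{\mathbf A}\def\bfB{\mathbf B}\def\bfC{\mathbf C}\def\bfG{\mathbf G}
\def\bfH{\mathbf H}\def\bfI{\mathbf I}\def\bfJ{\mathbf J}\def\bfN{\mathbf N}
\def\bfR{\mathbf R}\def\bfS{\mathbf S}\def\bfT{\mathbf T}\def\bfW{\mathbf W}
\def\ba{\boldsymbol a}\def\be{\boldsymbol e}\def\bmm{\boldsymbol m}
\def\bu{\boldsymbol u}\def\bv{\boldsymbol v}\def\bx{\boldsymbol x}
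\def\by{\boldsymbol y}\def\bz{\boldsymbol z}
\def\bxi{\boldsymbol\xi}\def\btheta{\boldsymbol\theta}
\def\calE{\mathcal E}\def\calF{\mathcal F}\def\calI{\mathcal I}
\def\calK{\mathcal K}\def\calL{\mathcal L}\def\calN{\mathcal N}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Robust estimation of simple random tensors in subexponential time:
optimal contamination rates without certifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the computation of robust estimators of moment tensors when the only
distributional assumption is $L^p$--$L^2$ hypercontractivity, for an even
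$p\ge4$. The known estimators with optimal dimension-free error take exponential
time. Faster ones either require a sum-of-squares certificate for the moment
bound or lose a power of the dimension. We construct a reweighted empirical
tensor that attains the optimal contamination rate $\epsilon^{1-q/p}$ from
polynomially many samples, for all orders $q<p$ at once. It is computed in time
$\exp(r^{1/2+o(1)})$ times a polynomial, where $r$ is the effective rank. The
main step is a worst-case result: the $2\to p$ norm of any matrix with $d$
columns can be approximated within a factor $4\sqrt p$ in time
$\exp(d^{1/2+o(1)})$ times a polynomial in the number of rows. The algorithm
turns product Gaussian smoothing, used previously to analyze trimmed means, into
a search procedure that works when the noise is much longer than the signal.
\end{abstract}

\section{Introduction}

Let $\bx\in\re^d$ be a centered random vector with covariance $\bfSigma$. Its
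\emph{simple tensor} of order $q$ is $\esp[\bx^{\otimes q}]$. These tensors are
the input of the method of moments, and the case $q=2$ is covariance estimation.
We measure errors in the operator norm
$\|\bfT\|:=\sup_{\bu\in\mbS_2}|\langle\bfT,\bu^{\otimes q}\rangle|$, where
$\mbS_2$ is the Euclidean unit sphere.

The statistical side of robust estimation of these objects is well understood.
It is governed by the effective rank and the hypercontractive constants,
\[
\erank(\bfSigma):=\frac{\tr(\bfSigma)}{\|\bfSigma\|},
\qquad
\kappa_m:=\sup_{\|\bfSigma^{1/2}\bv\|_2=1}\big(\esp|\langle\bx,\bv\rangle|^m\big)^{1/m}.
\]
Following work on means \cite{LM} and covariances \cite{MZ,AZ,OR}, Oliveira, Rico
and Thompson \cite{ORT} showed that, if a fraction $\epsilon$ of $n$ observations
is corrupted and $p\ge2q$, one can attain with probability $1-\delta$ an error of
order
\begin{equation}\label{eq:ORT}
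\kappa_{2q}^q\|\bfSigma\|^{\frac q2}\sqrt{\frac{\erank(\bfSigma)+\log(1/\delta)}{n}}
+\kappa_p^q\|\bfSigma\|^{\frac q2}\epsilon^{1-\frac qp}.
\end{equation}
They also treat $p<2q$ and give a lower bound of order $\epsilon^{1-q/p}$. As they
point out, computing their estimator involves a net of the sphere, of size
exponential in $d$.

The obstacle is the task of deciding whether a data set has a direction with a
large $p$th moment. Polynomial-time methods avoid it by assuming that the moment
bound has a short sum-of-squares proof \cite{KSS}. Without that assumption, we
know of no earlier method that improves on exponential search while keeping the
optimal error. This is so even for covariances under a fourth moment bound, with
$\epsilon$ fixed and any polynomial number of samples. Two questions arise.
\begin{enumerate}
\item Does the optimal contamination rate require exponential time when only
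moments are bounded?
\item Can a direction with a nearly maximal $p$th moment be found substantially
faster than by covering the sphere, for every data set?
\end{enumerate}
We answer the first question negatively and the second positively. In both cases
the exponent of the running time drops to essentially its square root.

\subsection{Main result}

Throughout, $p\ge4$ is an even integer. We write $A\lesssim_pB$ if $A\le C_pB$
for a constant $C_p$ depending only on $p$.

\begin{assumption}[Moments]\label{as:moments}
The vectors $\bx_1,\ldots,\bx_n$ are independent copies of a centered vector
$\bx\in\re^d$ with covariance $\bfSigma\ne\mathbf0$ and $\kappa_p<\infty$.
\end{assumption}

\begin{assumption}[Contamination]\label{as:contamination}
We observe $\tilde\bx_1,\ldots,\tilde\bx_n$, which may depend in any way on the
clean sample, and $\tilde\bx_i\ne\bx_i$ for at most $\epsilon n$ indices.
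\end{assumption}

\begin{assumption}[Rank bound]\label{as:rank}
A number $\rho\ge\erank(\bfSigma)$ is known. The choice $\rho=d$ is always valid.
\end{assumption}

Running times count operations on real numbers, including draws of standard
Gaussian variables. For $\omega\ge16$, the symbol $\omega^{1+o(1)}$ stands for a
quantity bounded by
\[
C_p\,\omega\exp\big(C_p\sqrt{\log\omega\,\log\log\omega}\big).
\]
Our results have a parameter $h$ that trades accuracy for time. The main case is
$h=4\sqrt p$.

\begin{theorem}[Main result]\label{thm:main}
Suppose Assumptions \ref{as:moments}, \ref{as:contamination} and \ref{as:rank}
hold. Let $\delta\in(0,1/2)$ and $h\ge4\sqrt p$, and set
\begin{equation}\label{eq:parameters}
\beps:=\epsilon+\frac{\rho^{p/2}\log(2\rho)+\log(1/\delta)}{n},
\qquad
\omega:=16\vee\frac{\sqrt\rho}{h^2}.
\end{equation}
There is a randomized algorithm that, given the contaminated sample and
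$(p,h,\rho,\epsilon,\delta)$, computes weights $\widehat w\in[0,1]^n$ in time
\[
\exp\big(\omega^{1+o(1)}\big)\poly(n,d,\log(1/\delta))
\]
with the following property. With probability at least $1-\delta$, for every
integer $1\le q<p$,
\[
\Big\|\frac1n\sum_{i=1}^n\widehat w_i\,\tilde\bx_i^{\otimes q}-\esp[\bx^{\otimes q}]\Big\|
\lesssim_p\Delta_q+h^q\kappa_p^q\|\bfSigma\|^{\frac q2}\,\beps^{\,1-\frac qp},
\]
where
$\Delta_q:=\kappa_{2q}^q\|\bfSigma\|^{q/2}\sqrt{(\erank(\bfSigma)+\log(1/\delta))/n}$
if $p\ge2q$, and $\Delta_q:=0$ otherwise.
\end{theorem}

Take $h=4\sqrt p$. As soon as
$\epsilon n\ge\rho^{p/2}\log(2\rho)+\log(1/\delta)$, we have $\beps\le2\epsilon$.
Theorem \ref{thm:main} then gives the bound \eqref{eq:ORT}, and its analog for
$p<2q$, in time $\exp(\rho^{1/2+o(1)})$ up to polynomial factors. For instance,
it estimates the covariance with error $O(\kappa_4^2\|\bfSigma\|\sqrt\epsilon)$
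under a fourth moment bound alone.

The theorem rests on a statement about arbitrary point sets. For a measure
$\mu=\sum_{i=1}^nc_i\delta_{\ba_i}$ on $\re^d$ with $c_i\ge0$, define
\[
\nu_\mu(\bv):=\Big(\int\langle\bx,\bv\rangle^p\,d\mu(\bx)\Big)^{\frac1p},\qquad
\nu_\mu:=\sup_{\bv\in\mbS_2}\nu_\mu(\bv),\qquad
m_\mu:=\Big(\int\|\bx\|_2^p\,d\mu(\bx)\Big)^{\frac1p}.
\]

\begin{theorem}[Finding a heavy direction; proof in \S\ref{s:search}]\label{thm:oracle}
Let $\rho\ge1$, $h\ge4\sqrt p$ and $\delta\in(0,1/2)$, and let $\omega$ be as in
\eqref{eq:parameters}. There is a randomized algorithm that, given any $\mu$ as
above, runs in time $\exp(\omega^{1+o(1)})\poly(n,d,\log(1/\delta))$ and returns
$\bv\in\mbS_2$ such that, with probability at least $1-\delta$,
\[
\nu_\mu\le h\max\Big\{\nu_\mu(\bv),\frac{m_\mu}{\sqrt\rho}\Big\}.
\]
\end{theorem}

\begin{corollary}[The $2\to p$ norm; proof in \S\ref{s:search}]\label{cor:norm}
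For every $\bfA\in\re^{n\times d}$ one can find, with probability at least $0.99$
and in time $\exp(d^{1/2+o(1)})\poly(n,d)$, a unit vector $\bv$ with
$\|\bfA\bv\|_p\ge\|\bfA\|_{2\to p}/(4\sqrt p)$. More generally, any ratio
$h\ge4\sqrt p$ is achieved in time $\exp(\omega^{1+o(1)})\poly(n,d)$ with
$\omega=16\vee(\sqrt d/h^2)$.
\end{corollary}

\paragraph{Our contributions.}
To our knowledge, Theorem \ref{thm:main} is the first subexponential algorithm
with the optimal contamination rate under moment assumptions alone. One set of
weights serves all orders, and neither $\kappa_p$ nor $\|\bfSigma\|$ needs to be
known. The algorithm of Corollary \ref{cor:norm} uses only matrix--vector products
and random restarts. Its exponent depends on the number of columns and not on the
number of rows, which is what makes it useful in statistics.

\paragraph{The estimator.}
Start from $w:=(1,\ldots,1)$ and repeat the following two steps.
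\begin{enumerate}
\item Apply Theorem \ref{thm:oracle} to
$\mu_w:=\frac1n\sum_iw_i\delta_{\tilde\bx_i}$, with failure probability
$\delta/(2n+2)$. With its output $\bv$, compute
\[
\tau_i:=\langle\tilde\bx_i,\bv\rangle^p+\rho^{-p/2}\|\tilde\bx_i\|_2^p,
\qquad V(w):=\frac1n\sum_{i=1}^nw_i\tau_i.
\]
\item If $V(w)=0$, stop. Otherwise let $\tau_*:=\max\{\tau_i:w_i>0\}$ and replace
each positive $w_i$ by $w_i(1-\tau_i/\tau_*)$.
\end{enumerate}
Each update sets a new weight to zero, so there are at most $n+1$ iterates. Call
an iterate \emph{admissible} if $\sum_i(1-w_i)\le26p\,\beps n$. The output
$\widehat w$ is an admissible iterate with the smallest value of $V$.

\paragraph{Overview of the proof.}
The outer loop is a standard filter, and the difficulty lies in Theorem
\ref{thm:oracle}. Think of $\rho=d$, and let $\bu$ maximize $\nu_\mu(\cdot)$. The
analysis in \cite{ORT} replaces $\bu$ by several independent Gaussian vectors with
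mean $\bu$ and covariance $\bfI/t$, where $t=d$. An algorithm can guess such a
vector, at the cost of about $e^t$ restarts. We take $t$ only slightly larger than
$\sqrt d$. The noise in a guess then has length nearly $d^{1/4}$, but its
covariance has small \emph{Frobenius} norm.

Three facts allow us to remove this noise. First, the multilinear map of the
tensor power method is bounded with respect to the Frobenius norm of second
moments, as long as its arguments are independent. We may therefore linearize it
at $\bu$, although the arguments are far from $\bu$. Second, the linearized map
can be simulated from earlier guesses, and better guesses give a better
simulation. Third, linearization damps all noise except along directions in which
$\nu_\mu(\cdot)$ is itself large. Hence the output need not be close to $\bu$:
if noise dominates it, that noise is a good direction.

\begin{remark}[Limitations]
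We treat only even $p$. For other $p>4$ one may use the largest even integer below
$p$. The estimator of \cite{ORT} needs only $n\gtrsim\erank(\bfSigma)$, whereas
$\beps$ involves $\rho^{p/2}$. For $p=4$, nearly $d^2$ samples are known to be
needed by efficient statistical query algorithms, even for Gaussian data
\cite{DKS}. We do not claim that either our sample size or the exponent $1/2$ is
optimal.
\end{remark}

\subsection{Comparison with prior robust estimators}

The estimators of \cite{MZ,AZ,OR,ORT} have optimal or nearly optimal error and no
known subexponential implementation. Hopkins and Li \cite{HL} record the same
situation for mean estimation with error $\epsilon^{1-1/p}$, to which our method
also applies (Remark \ref{rem:mean}).

Kothari, Steinhardt and Steurer \cite{KSS} estimate moment tensors in polynomial
time when the moment bounds are certifiable. Certificates exist for all
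subgaussian laws \cite{DHPT}; for log-concave laws see \cite{Sto}. Under the
small-set expansion hypothesis, finitely many moment bounds do not guarantee
certificates of constant degree \cite{HL}.

Without certifiability, Hopkins and Tiegel \cite{HT} obtain in polynomial time the
error $d^{1/4-1/(2p)}\epsilon^{1-1/p}$ for means and
$d^{1/2-1/p}\epsilon^{1-2/p}$ for covariances, the latter in relative spectral
norm. Our running time becomes polynomial at $h\asymp d^{1/4}$, and at that end of
the tradeoff their bounds are sharper. At the other end, ours have no dimension
factor.

\subsection{Additional related work}

\paragraph{Hypercontractive norms.}
Barak et al.\ \cite{BBH} show that constant-factor approximation of the $2\to4$
norm in polynomial time would contradict the exponential time hypothesis. They
solve a gap version of the $2\to p$ problem in time $\exp(O(n^{2/p}))$, where $n$
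is the number of rows. An isotropic point set with bounded $p$th moments has
$n\gtrsim_p d^{p/2}$, so this is exponential in $d$ in our setting. Convergence
rates of sum-of-squares relaxations for constant ratios are studied in \cite{JWX}.
We are not aware of an earlier constant-factor algorithm running in time
$\exp(d^{1-c})$ when $n$ is an arbitrary polynomial in $d$.

\paragraph{Sources of the techniques.}
Barak, Kothari and Steurer \cite{BKS} find a nearly rank-one matrix in a subspace
that contains a rank-one matrix, in time $\exp(\widetilde O(\sqrt d))$. We take
from them the insight that a budget of $\sqrt d$ makes a rank-one part dominate in
Frobenius norm. Their guarantee does not give a multiplicative approximation of
$\nu_\mu$. Gaussian smoothing in robust estimation comes from the PAC-Bayesian
method \cite{CG,OR}, and its product form is the main tool of \cite{ORT}. Lemma
\ref{lem:product}(i) is the classical tensorization of hypercontractive
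inequalities \cite{Bec}. Filtering goes back to \cite{DKK}, and the minimax
argument in Lemma \ref{lem:good} follows \cite{DKP}.

\subsection{Organization}
Section \ref{s:prelim} lists standard tools. Section \ref{s:iteration} defines the
iteration and Section \ref{s:smoothing} analyzes it. Section \ref{s:search} proves
Theorem \ref{thm:oracle}. Section \ref{s:truncation} contains the estimates on the
clean sample, and Section \ref{s:estimator} proves Theorem \ref{thm:main}.

\section{Preliminaries}\label{s:prelim}

\paragraph{Additional notation.}
We write $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite
order and $[n]:=\{1,\ldots,n\}$. We put $s:=p-1\ge3$.

\paragraph{Standard inequalities.}
\begin{enumerate}
\item[(P1)] \emph{Gaussian hypercontractivity} \cite[Theorem 5.10]{Jan}. A real
polynomial $P$ of degree at most $L$ in jointly Gaussian variables satisfies
$(\esp P^4)^{1/2}\le3^L\esp P^2$. By Minkowski's inequality, a vector $\bz$ of such
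polynomials satisfies $(\esp\|\bz\|_2^4)^{1/2}\le3^L\esp\|\bz\|_2^2$.

\item[(P2)] \emph{Matrix Chernoff inequality} \cite[Theorem 7.2.1]{Tro}. If
$\mathbf0\preceq\bfA_i\preceq\Lambda\bfI$ are independent and
$\sum_i\esp\bfA_i\preceq\bfB$ with $\bfB\ne\mathbf 0$, then
$\esp\|\sum_i\bfA_i\|\le2\|\bfB\|+\Lambda\log(2\tr(\bfB)/\|\bfB\|)$.

\item[(P3)] \emph{Self-bounding processes} \cite[Theorem 6.12]{BLM}. Let
$Z=\sup_g\sum_ig(\bx_i)$, over a separable class of functions with values in
$[0,1]$. Then $\esp e^Z\le e^{(e-1)\esp Z}$. Hence $Z\le2\esp Z+y$ with
probability at least $1-e^{-y}$.

\item[(P4)] \emph{PAC-Bayesian inequality} (see \cite{CG,OR}). Let
$|F(\bx,\btheta)|\le Q$, let $\Gamma_0$ be a law for $\btheta$, and let
$0<\lambda\le1/(2Q)$. With probability at least $1-2e^{-y}$, every law $\Gamma$
satisfies
\[
\Big|\frac1n\sum_{i=1}^n\Gamma F(\bx_i,\cdot)-\Gamma\esp F(\bx,\cdot)\Big|
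\le\lambda\,\Gamma\esp F(\bx,\cdot)^2+\frac{\mathrm{KL}(\Gamma\|\Gamma_0)+y}{\lambda n}.
\]
Here $\Gamma$ also denotes integration in $\btheta$. This follows from the
variational formula for relative entropy and the bound
$\log\esp e^{\pm\lambda(F-\esp F)}\le\lambda^2\esp F^2$.
\end{enumerate}

\section{Multi-vector product maps and their linearization}\label{s:iteration}

Fix $\mu$ and $\omega\ge16$. Define the symmetric multilinear map
\[
M(\bz_1,\ldots,\bz_s):=\int\Big(\prod_{j=1}^s\langle\bx,\bz_j\rangle\Big)\bx\,d\mu(\bx).
\]
It can be evaluated in time $O(pnd)$. Given \emph{anchors}
$Z=(\bz_1,\ldots,\bz_s)$, the first-order expansion of $M$ at $Z$, evaluated at
$(\by,\ldots,\by)$, is
\[
\calL_Z(\by):=\sum_{j=1}^sM(\bz_1,\ldots,\bz_{j-1},\by,\bz_{j+1},\ldots,\bz_s)
-(s-1)M(\bz_1,\ldots,\bz_s).
\]
One \emph{step} of our iteration uses two tuples of anchors:
\[
\calK_{Z,Z'}(\by):=\frac{s\,\calL_Z(\by)-\calL_{Z'}(\calL_Z(\by))}{s-1}.
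\]
This combination removes the instability of the unnormalized power method in the
radial direction. We use the parameters
\begin{gather*}
K:=s^44^s,\qquad a:=\lceil\log\omega\rceil,\qquad
b:=e^{\sqrt{\log\omega\log\log\omega}}\ge2,\\
\ell:=\Big\lceil\frac{\log\omega}{\log b}\Big\rceil,\qquad t_0:=32K^2ab\,\omega.
\end{gather*}
Given a supply of independent, identically distributed vectors, called
\emph{leaves}, we define random vectors recursively.
\begin{itemize}
\item A vector of level $0$ is a leaf.
\item To produce a vector of level $i+1$, take a new leaf $\by_0$ and compute
$\by_{j+1}:=\calK_{Z_j,Z_j'}(\by_j)$ for $0\le j<2a$. All $4as$ anchors are vectors
of level $i$, each produced from its own new leaves. Return $\by_{2a}$.
\end{itemize}
The \emph{output} $\bz$ is a vector of level $\ell+1$. It uses
$L\le(5as)^{\ell+1}$ leaves and is computed in time $O_p(Lnd)$. It is affine in
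each leaf, so it is a polynomial of degree at most $L$ in the leaves. Our choice
of parameters gives
\begin{equation}\label{eq:cost}
Lt_0\le\omega^{1+o(1)}.
\end{equation}

\section{Smoothing arguments}\label{s:smoothing}

For a $d\times d$ matrix $\bfB$, define the seminorm
\[
\|\bfB\|_\mu:=\Big(\iint\langle\bx,\bfB\bx'\rangle^p\,d\mu(\bx)\,d\mu(\bx')\Big)^{1/p}.
\]
In this section we assume
\begin{equation}\label{eq:normalized}
\nu_\mu=1,\qquad\|\bfI\|_\mu\le\omega,\qquad t\ge t_0.
\end{equation}
We fix $\bu\in\mbS_2$ with $\nu_\mu(\bu)=1$ and put
\[
\bfC:=\int\langle\bx,\bu\rangle^{p-2}\bx\bx^\top d\mu(\bx),
\qquad
\bfS:=\frac{s^2}{s-1}\,\bfC(\bfI-\bfC).
\]

\begin{proposition}[Output under smoothing; proof in \S\ref{ss:output}]\label{prop:output}
If the leaves have law $\calN(\bu,\bfI/t)$, then the output has mean $\bu$ and
\[
\esp\|\bz\|_2^2\le8s\,\esp\langle\bz,\bfC\bz\rangle.
\]
\end{proposition}

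\subsection{Auxiliary results}

The first and second order optimality conditions at $\bu$ are
\[
M(\bu,\ldots,\bu)=\bfC\bu=\bu,
\qquad
0\le\langle\bv,\bfC\bv\rangle\le\|\bv\|_2^2/s\quad\text{for }\bv\perp\bu.
\]
Since $\lambda(1-\lambda)\le(s-1)/s^2$ on $[0,1/s]$, they imply
\begin{equation}\label{eq:S}
\mathbf0\preceq\bfC\preceq\bfI,\qquad
\mathbf0\preceq\bfS\preceq\bfI,\qquad\bfS\preceq2s\,\bfC.
\end{equation}
For $\bfW\succeq\mathbf0$, we track the Frobenius norm and the trace together:
\[
|\bfW|_\omega:=\max\{\|\bfW\|_F,\ \tr(\bfW)/\omega\}.
\]
This quantity is subadditive, and
$|\bfJ\bfW\bfJ|_\omega\le\|\bfJ\|^2|\bfW|_\omega$ for symmetric $\bfJ$.

\begin{lemma}[Products of independent vectors]\label{lem:product}\quad
\begin{itemize}
\item[\rm(i)] Every matrix $\bfB$ satisfies $\|\bfB\|_\mu\le\|\bfB\|_F$.
\item[\rm(ii)] Let $\bz_1,\ldots,\bz_s$ be independent square-integrable vectors and
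$\bxi:=M(\bz_1,\ldots,\bz_s)$. Then
$|\esp\,\bxi\bxi^\top|_\omega\le\prod_{j=1}^s\|\esp\,\bz_j\bz_j^\top\|_\mu$.
\item[\rm(iii)] $|\bfS^2|_\omega\le K\omega$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\bv_1,\ldots,\bv_d$ be the rows of $\bfB$. Use $\nu_\mu=1$ in the variable
$\bx$, and then Minkowski's inequality in $L^{p/2}(\mu)$:
\[
\|\bfB\|_\mu^2\le\Big(\int\|\bfB\bx'\|_2^p\,d\mu(\bx')\Big)^{2/p}
\le\sum_{i=1}^d\nu_\mu(\bv_i)^2\le\|\bfB\|_F^2.
\]
(ii) Let $\bfA_j:=\esp\,\bz_j\bz_j^\top$ and $\bfW:=\esp\,\bxi\bxi^\top$. By
independence and H\"older's inequality with $p$ factors, for symmetric $\bfB$,
\[
\tr(\bfB\bfW)=\iint\langle\bx,\bfB\bx'\rangle\prod_{j=1}^s\langle\bx,\bfA_j\bx'\rangle
\,d\mu(\bx)\,d\mu(\bx')\le\|\bfB\|_\mu\prod_{j=1}^s\|\bfA_j\|_\mu.
\]
The choice $\bfB=\bfI$ bounds the trace. The choice $\bfB=\bfW$, with (i), bounds
the Frobenius norm.

(iii) Apply (ii) to one standard Gaussian vector and $s-1$ copies of $\bu$. Since
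$\|\bu\bu^\top\|_\mu=1$, this gives $|\bfC^2|_\omega\le\omega$. Finally,
$\|\frac{s^2}{s-1}(\bfI-\bfC)\|^2\le4s^2\le K$.
\end{proof}

\subsection{The residual of one step}

The next lemma says that a step acts on the noise as the matrix $\bfS$, up to a
residual of second order.

\begin{lemma}[One step]\label{lem:step}
Let $\by$ and the $2s$ anchors in $Z,Z'$ be independent, all with mean $\bu$.
Suppose $\Cov(\by)=\bfH$ and each anchor has covariance $\bfG$, where
$f:=\|\bfG\|_\mu\le1$. Then $\calK_{Z,Z'}(\by)$ has mean $\bu$ and covariance
$\bfS\bfH\bfS+\bfR$, where
\[
\bfR\succeq\mathbf0,\qquad|\bfR|_\omega\le Kf\,(f+\|\bfH\|_\mu).
\]
\end{lemma}
\begin{proof}
\textbf{Step 1.} Write $\by=\bu+\be$ and $\bz_j=\bu+\be_j$. For $A\subset[s]$ set
\[
M_A:=M\big((\be_j)_{j\in A},\bu,\ldots,\bu\big),\qquad
M_A':=M\big(\be,(\be_j)_{j\in A},\bu,\ldots,\bu\big),
\]
the latter only when $|A|<s$. We have $M(\bz_1,\ldots,\bz_s)=\sum_AM_A$. Replacing
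$\bz_j$ by $\by$ gives $\sum_{A\not\ni j}(M_A+M_A')$. Since $M_\emptyset=\bu$ and
$M'_\emptyset=\bfC\be$, it follows that
\[
\calL_Z(\by)=\bu+s\bfC\be+\bxi,\qquad
\bxi:=\sum_{|A|\ge2}(1-|A|)M_A+\sum_{1\le|A|<s}(s-|A|)M_A'.
\]
The terms of $\bxi$ and the term $s\bfC\be$ are centered. They are also pairwise
uncorrelated: for any two of them, one of the independent centered vectors
$\be,\be_1,\ldots,\be_s$ occurs linearly in one and not in the other. Put
$K_0:=s^22^s$ and $g:=f+\|\bfH\|_\mu$. Lemma \ref{lem:product}(ii) and $f\le1$ give
\[
|\Cov(\bxi)|_\omega\le K_0fg.
\]
The same lemma gives $|\bfC\bfH\bfC|_\omega\le\|\bfH\|_\mu$. By Lemma
\ref{lem:product}(i), the covariance $\bfH'$ of $\calL_Z(\by)$ therefore satisfies
$\|\bfH'\|_\mu\le s^2\|\bfH\|_\mu+K_0fg\le2K_0g$.

\textbf{Step 2.} Apply Step 1 to the vector $\calL_Z(\by)$ and the anchors $Z'$.
The new residual $\bxi'$ is centered, is uncorrelated with $\calL_Z(\by)$, and
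satisfies $|\Cov(\bxi')|_\omega\le3K_0^2fg$. With
$\bfJ:=\frac s{s-1}(\bfI-\bfC)$,
\[
\calK_{Z,Z'}(\by)=\bu+\bfJ(s\bfC\be+\bxi)-\frac{\bxi'}{s-1}.
\]
As $s\bfJ\bfC=\bfS$, the covariance has the stated form with
$\bfR=\bfJ\Cov(\bxi)\bfJ+\Cov(\bxi')/(s-1)^2$. Since $\|\bfJ\|\le3/2$, we get
$|\bfR|_\omega\le(\frac94K_0+\frac34K_0^2)fg\le K_0^2fg=Kfg$.
\end{proof}

\subsection{The residual of one level}

Define
\[
\eta:=\frac\omega t\le\frac1{32K^2ab},
\qquad
\beta:=\frac{\sqrt{1+\tr(\bfS^{4a})}}t.
\]
Here $\eta$ bounds the noise of a leaf, and $\beta$ bounds the noise that survives
$a$ applications of $\bfS$.

\begin{lemma}[One level]\label{lem:level}
Let $\by_0\sim\calN(\bu,\bfI/t)$, and compute $\by_1,\ldots,\by_{2a}$ from
independent anchors with mean $\bu$ and covariance $\bfG$. Suppose
$f:=\|\bfG\|_\mu\le2K\eta$. Then each $\by_j$ has mean $\bu$, and its covariance
$\bfH_j$ satisfies
\[
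\bfH_j\succeq\frac{\bfS^{2j}}t,\qquad
|\bfH_j|_\omega\le2K\eta\ \ (j\ge1),\qquad
\|\bfH_j\|_\mu\le\beta+\frac fb\ \ (j\ge a).
\]
\end{lemma}
\begin{proof}
Let $\bfW_j:=\bfH_j-\bfS^{2j}/t$. We show by induction that
\[
\bfW_j\succeq\mathbf0,\qquad|\bfW_j|_\omega\le4jK^2\eta f,\qquad
\|\bfH_j\|_\mu\le2K\eta.
\]
For $j=0$ this follows from \eqref{eq:normalized}. If it holds for some $j<2a$,
Lemma \ref{lem:step} gives $\bfW_{j+1}=\bfS\bfW_j\bfS+\bfR_j$ with
$\bfR_j\succeq\mathbf0$ and $|\bfR_j|_\omega\le4K^2\eta f$. Since $\|\bfS\|\le1$,
the first two claims hold for $j+1$. In particular,
\[
|\bfW_{j+1}|_\omega\le8aK^2\eta f\le f/b\le K\eta.
\]
Lemma \ref{lem:product}(iii) gives $|\bfS^{2j+2}/t|_\omega\le K\eta$, so
$\|\bfH_{j+1}\|_\mu\le|\bfH_{j+1}|_\omega\le2K\eta$. This completes the induction.
For $j\ge a$ we have $\|\bfS^{2j}\|_F/t\le\beta$, which yields the last bound.
\end{proof}

\subsection{Proof of Proposition \ref{prop:output}}\label{ss:output}

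\textbf{Step 1: the anchors improve.} Let $f_i$ be the seminorm $\|\cdot\|_\mu$ of
the covariance of a vector of level $i$. Then $f_0\le\eta$. By Lemma
\ref{lem:level}, all levels have mean $\bu$, with $f_i\le2K\eta$ and
$f_{i+1}\le\beta+f_i/b$. Since $b\ge2$ and $b^\ell\ge\omega$,
\[
f_\ell\le2\beta+\eta/\omega\le3\beta.
\]

\textbf{Step 2: the last residuals have small trace.} Let $\bfH_j$ and $\bfR_j$ now
refer to the construction of the output $\bz=\by_{2a}$ from anchors of level
$\ell$. For $a\le j<2a$, Lemma \ref{lem:level} gives $\|\bfH_j\|_\mu\le3\beta$, and
then Lemma \ref{lem:step} gives $\tr(\bfR_j)\le18K\omega\beta^2$. Write
\[
\bfH_{2a}=\bfN+\sum_{j=a}^{2a-1}\bfS^{2a-1-j}\bfR_j\bfS^{2a-1-j},
\qquad\bfN:=\bfS^a\bfH_a\bfS^a\succeq\frac{\bfS^{4a}}t.
\]
The trace of the sum is at most
\[
18aK\omega\beta^2=18aK\eta\cdot\frac{1+\tr(\bfS^{4a})}t\le1+\tr(\bfN).
\]
Consequently,
\begin{equation}\label{eq:length}
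\esp\|\bz\|_2^2=1+\tr(\bfH_{2a})\le2+2\tr(\bfN).
\end{equation}

\textbf{Step 3: the surviving noise is heavy.} Splitting the spectrum of $\bfS$ at
$1/2$ gives $\bfS^{2a}\preceq2\bfS^{2a+1}+4^{-a}\bfI$. Also
$\tr(\bfH_a)\le2K\eta\omega\le\omega\le4^a$. By \eqref{eq:S},
\[
\tr(\bfN)\le2\tr(\bfS\bfN)+1\le4s\tr(\bfC\bfN)+1.
\]
Combining this with \eqref{eq:length} and $\bfN\preceq\bfH_{2a}$, we conclude that
\[
\esp\|\bz\|_2^2\le4+8s\tr(\bfC\bfN)\le8s\big(1+\tr(\bfC\bfH_{2a})\big)
=8s\,\esp\langle\bz,\bfC\bz\rangle.
\]
This proves the proposition.\qed

\section{Searching for a heavy direction}\label{s:search}

The algorithm does not know $\bu$, so it draws centered leaves.

\begin{lemma}[One trial]\label{lem:trial}
Assume \eqref{eq:normalized} and let the leaves have law $\calN(\mathbf0,\bfI/t)$.
With probability at least $e^{-2Lt}$, the output satisfies
$\nu_\mu(\bz)>\|\bz\|_2/(4\sqrt s)$.
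\end{lemma}
\begin{proof}
H\"older's inequality gives $\langle\bz,\bfC\bz\rangle\le\nu_\mu(\bz)^2$. It is thus
enough to consider the event
$\calE:=\{\langle\bz,\bfC\bz\rangle>\|\bz\|_2^2/(16s)\}$. Let $\prob_{\bu}$ and
$\prob_{\mathbf0}$ be the laws under which the leaves have mean $\bu$ and
$\mathbf0$. Proposition \ref{prop:output}, the bound $\bfC\preceq\bfI$, the
Cauchy--Schwarz inequality and (P1) give
\[
\frac{\esp_{\bu}\|\bz\|_2^2}{16s}\le\esp_{\bu}\big[\|\bz\|_2^2\unit_\calE\big]
\le3^L\sqrt{\prob_{\bu}(\calE)}\;\esp_{\bu}\|\bz\|_2^2.
\]
Since $\esp_{\bu}\|\bz\|_2^2\ge1$, we get $\prob_{\bu}(\calE)\ge(16s)^{-2}9^{-L}$.
The density $d\prob_{\bu}/d\prob_{\mathbf0}$ has second moment $e^{Lt}$ under
$\prob_{\mathbf0}$. By Cauchy--Schwarz again,
\[
\prob_{\mathbf0}(\calE)\ge e^{-Lt}\,\prob_{\bu}(\calE)^2
\ge e^{-Lt}(16s)^{-4}81^{-L}\ge e^{-2Lt}.\qedhere
\]
\end{proof}

\begin{proposition}[Search]\label{prop:search}
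Given $\mu$, $\omega\ge16$ and $\delta\in(0,1/2)$, one can compute a unit vector
$\bv$ in time $\exp(\omega^{1+o(1)})\poly(n,d,\log(1/\delta))$ with the following
guarantee. If $\|\bfI\|_\mu\le\omega\nu_\mu^2$, then
$\nu_\mu(\bv)\ge\nu_\mu/(4\sqrt p)$ with probability at least $1-\delta$.
\end{proposition}
\begin{proof}
We may assume $\nu_\mu>0$. Under the hypothesis, $\mu_1:=\mu/\nu_\mu^p$ satisfies
the first two conditions of \eqref{eq:normalized}. Let
$\lambda:=\nu_\mu^{-p/(p-2)}$. The maps of $\mu$ and $\mu_1$ are related by
\[
M_\mu(\lambda\bz_1,\ldots,\lambda\bz_s)=\lambda M_{\mu_1}(\bz_1,\ldots,\bz_s).
\]
Hence the iteration for $\mu$ with leaves $\calN(\mathbf0,\sigma^2\bfI)$ is, up to
the factor $\lambda$, the iteration for $\mu_1$ with $t=\lambda^2/\sigma^2$.

The number $\|\bfI\|_\mu$ is computable in polynomial time. We have
\[
\nu_\mu^p\le\Big\|\int\bx^{\otimes p}d\mu(\bx)\Big\|_F=\|\bfI\|_\mu^{p/2},
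\]
so $\nu_\mu^2$ lies in $[\|\bfI\|_\mu/\omega,\|\bfI\|_\mu]$. Thus $\lambda^2$ is
known within a factor $\omega^2$, and a dyadic grid of $O(\log\omega)$ values of
$\sigma^2$ contains one with $t\in[t_0,2t_0]$.

For each value in the grid, run $\lceil e^{4Lt_0}\log(1/\delta)\rceil$ independent
trials. Normalize the nonzero outputs and return one that maximizes
$\nu_\mu(\cdot)$, or any unit vector if there is none. Lemma \ref{lem:trial} gives
the success probability, and \eqref{eq:cost} gives the running time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Return the best direction among the output of Proposition \ref{prop:search} and
the normalized nonzero points $\ba_i/\|\ba_i\|_2$. The conclusion is immediate
unless $m_\mu<\sqrt\rho\,\nu_\mu/h$ and $\nu_\mu(\ba_i)\le\|\ba_i\|_2\,\nu_\mu/h$
for every $i$. In that case,
\[
\|\bfI\|_\mu=\Big(\int\nu_\mu(\bx')^p\,d\mu(\bx')\Big)^{1/p}
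\le\frac{\nu_\mu}h\,m_\mu\le\frac{\sqrt\rho}{h^2}\,\nu_\mu^2\le\omega\nu_\mu^2,
\]
and Proposition \ref{prop:search} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:norm}]
Let $\mu$ be the counting measure on the rows of $\bfA$, and apply Theorem
\ref{thm:oracle} with $\rho=d$. By Minkowski's inequality, some coordinate vector
$\bv$ has $\nu_\mu(\bv)\ge m_\mu/\sqrt d$. It suffices to add the coordinate
vectors to the list of candidates.
\end{proof}

\section{Truncation arguments}\label{s:truncation}

We return to the setting of Theorem \ref{thm:main}. For the analysis we choose
units in which $\kappa_p\|\bfSigma\|^{1/2}=1$, and we write $r:=\erank(\bfSigma)$.
Minkowski's inequality gives $\esp\|\bx\|_2^m\le\kappa_m^m\tr(\bfSigma)^{m/2}$ for
$2\le m\le p$. In particular,
\[
\sup_{\bu\in\mbS_2}\esp\langle\bx,\bu\rangle^p\le1,\qquad\esp\|\bx\|_2^p\le r^{p/2}.
\]

\subsection{A large subsample with bounded moments}

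\begin{lemma}[Good subsample]\label{lem:good}
With probability at least $1-\delta/4$, there is a set $\calI\subset[n]$ on which
$\tilde\bx_i=\bx_i$ and such that
\begin{equation}\label{eq:good}
n-|\calI|\le13p\,\beps n,\qquad
\sup_{\bu\in\mbS_2}\frac1n\sum_{i\in\calI}
\Big(\langle\bx_i,\bu\rangle^p+\frac{\|\bx_i\|_2^p}{r^{p/2}}\Big)\le12p.
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Step 1.} Let $\Lambda:=r^{p/2}/\beps$, so that $\Lambda\log(2r)\le n$. View
$\by_i:=\bx_i^{\otimes p/2}\unit_{\{\|\bx_i\|_2^p\le\Lambda\}}$ as a vector, and put
$\bfG:=\esp\,\by_1\by_1^\top$ and
$\bfA_i:=(\bfG+\bfI)^{-1/2}\by_i\by_i^\top(\bfG+\bfI)^{-1/2}$. The quadratic form of
$\bfG+\bfI$ is at most $2$ at each $\bu^{\otimes p/2}$ with $\bu\in\mbS_2$. Hence
\[
Y:=\sup_{\bu\in\mbS_2}\sum_{i=1}^n\langle\bx_i,\bu\rangle^p\unit_{\{\|\bx_i\|_2^p\le\Lambda\}}
\le2\Big\|\sum_{i=1}^n\bfA_i\Big\|.
\]
Let $\bfB$ be obtained from $n\bfG(\bfG+\bfI)^{-1}$ by raising one top eigenvalue
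to $n$. Then $\|\bfB\|=n$ and $\tr(\bfB)\le n(1+r^{p/2})$. By (P2),
\[
\esp Y\le4n+2\Lambda\log(2+2r^{p/2})\le4n+p\Lambda\log(2r)\le(p+4)n.
\]

\textbf{Step 2.} Let $\calF$ be the convex hull of the polynomials
$\bx\mapsto\langle\bx,\bu\rangle^p+r^{-p/2}\|\bx\|_2^p$, $\bu\in\mbS_2$. It is a
compact subset of a finite-dimensional space. Set
\[
Z:=\sup_{f\in\calF}\sum_{i=1}^n\min\{\beps f(\bx_i),1\}.
\]
Since $\prob(\|\bx\|_2^p>\Lambda)\le\beps$, we have
$\esp Z\le\beps n+\beps(n+\esp Y)\le(p+6)\beps n$. Also
$\log(4/\delta)\le3\beps n$. By (P3), with probability at least $1-\delta/4$,
\[
Z\le(2p+15)\beps n\le6p\,\beps n.
\]

\textbf{Step 3.} We have $\min\{y,1\}=\min_{0\le w\le1}(wy+1-w)$. The minimax
theorem therefore gives $w\in[0,1]^n$ with
\[
\sum_{i=1}^n(1-w_i)+\beps\sup_{f\in\calF}\sum_{i=1}^nw_if(\bx_i)=Z.
\]
The set $\calI:=\{i:w_i\ge1/2,\ \tilde\bx_i=\bx_i\}$ satisfies \eqref{eq:good}.
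\end{proof}

\subsection{Concentration of the tensors of the subsample}

The next proof is a short variant of the smoothing argument in \cite{ORT}.

\begin{lemma}[Lower-order tensors]\label{lem:tensors}
With probability at least $1-\delta/4$, every $\calI\subset[n]$ satisfying
\eqref{eq:good} and every integer $1\le q<p$ obey
\[
\Big\|\frac1n\sum_{i\in\calI}\bx_i^{\otimes q}-\esp[\bx^{\otimes q}]\Big\|
\lesssim_p\Delta_q+\beps^{\,1-\frac qp}.
\]
\end{lemma}
\begin{proof}
Fix $q$ and let $Q:=\beps^{-q/p}$, so that $Q\beps=\beps^{1-q/p}$. Let $\Gamma_{\bu}$
be the law of $q$ independent vectors $\btheta_j\sim\calN(\bu,\bfI/r)$. Put
\[
X(\bx,\btheta):=\prod_{j=1}^q\langle\bx,\btheta_j\rangle,\qquad
F:=\max\{-Q,\min\{X,Q\}\}.
\]
Then $\Gamma_{\bu}X=\langle\bx,\bu\rangle^q$ and $|X-F|\le Q\beps\,|X|^{p/q}$. For
$m\in\{p,2q\}$, independence and Jensen's inequality give
\begin{equation}\label{eq:smoothed}
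\Gamma_{\bu}|X|^{m/q}\le\Gamma_{\bu}|\langle\bx,\btheta_1\rangle|^m
\lesssim_p|\langle\bx,\bu\rangle|^m+r^{-m/2}\|\bx\|_2^m.
\end{equation}
Use this with $m=p$, together with \eqref{eq:good} and the bound $|F|\le Q$ for the
indices outside $\calI$. We obtain, for $\bu\in\mbS_2$,
\[
\Big|\frac1n\sum_{i\in\calI}\langle\bx_i,\bu\rangle^q-\frac1n\sum_{i=1}^n\Gamma_{\bu}F(\bx_i,\cdot)\Big|
+\big|\esp\langle\bx,\bu\rangle^q-\Gamma_{\bu}\esp F\big|\lesssim_pQ\beps.
\]
It remains to apply (P4) with $\Gamma_0:=\Gamma_{\mathbf0}$ and $y:=\log(8p/\delta)$.
Here $\mathrm{KL}(\Gamma_{\bu}\|\Gamma_{\mathbf0})=qr/2$ and
$(r+y)/n\lesssim_p\beps$.

If $p<2q$, then $F^2\le Q^2\beps\,|X|^{p/q}$, so
$\Gamma_{\bu}\esp F^2\lesssim_pQ^2\beps$. With $\lambda=1/(2Q)$, the deviation in
(P4) is at most $C_pQ\beps$.

If $p\ge2q$, then \eqref{eq:smoothed} gives
$\Gamma_{\bu}\esp F^2\lesssim_p\sigma^2$ with
$\sigma:=\kappa_{2q}^q\|\bfSigma\|^{q/2}$. With
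$\lambda=\min\{1/(2Q),\sigma^{-1}\sqrt{(r+y)/n}\}$, the deviation is at most
$C_p(\Delta_q+Q\beps)$.

A union bound over $q$ finishes the proof.
\end{proof}

\section{The robust estimator}\label{s:estimator}

We first check that the filter reaches an admissible iterate with small score.
This holds whatever directions the search returns.

\begin{lemma}[Filtering]\label{lem:filter}
If a set $\calI$ as in Lemma \ref{lem:good} exists, then $V(\widehat w)\le24p$.
\end{lemma}
\begin{proof}
Since $\rho\ge r$, the scores at every iteration satisfy
$\sum_{i\in\calI}\tau_i\le12pn$. An update removes total weight $nV(w)/\tau_*$, of
which at most $12pn/\tau_*$ comes from $\calI$. While $V(w)>24p$, at least half of
the removed weight therefore comes from outside $\calI$.

The last iterate has $V=0$, so there is a first iterate with $V\le24p$. The weight
removed before it is at most $2(n-|\calI|)\le26p\,\beps n$. This iterate is
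admissible, and the claim follows from the definition of $\widehat w$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The estimator makes at most $n+1$ calls to Theorem \ref{thm:oracle}, which gives
the running time. With probability at least $1-\delta$, all these calls succeed and
the conclusions of Lemmas \ref{lem:good} and \ref{lem:tensors} hold. We work on this
event.

By definition, $V(w)=\nu_{\mu_w}(\bv)^p+\rho^{-p/2}m_{\mu_w}^p$. Theorem
\ref{thm:oracle} and Lemma \ref{lem:filter} thus imply
\[
\sup_{\bu\in\mbS_2}\frac1n\sum_{i=1}^n\widehat w_i\langle\tilde\bx_i,\bu\rangle^p
\le h^pV(\widehat w)\le24p\,h^p.
\]
Let $\alpha_i:=|\widehat w_i-\unit_{\{i\in\calI\}}|$. Then
$\alpha_i\le\widehat w_i+\unit_{\{i\in\calI\}}$, and admissibility gives
$\sum_i\alpha_i\le39p\,\beps n$. By H\"older's inequality and \eqref{eq:good}, for
all $\bu\in\mbS_2$ and $1\le q<p$,
\[
\frac1n\sum_{i=1}^n\alpha_i|\langle\tilde\bx_i,\bu\rangle|^q
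\le(39p\,\beps)^{1-\frac qp}(24p\,h^p+12p)^{\frac qp}
\lesssim_ph^q\,\beps^{\,1-\frac qp}.
\]
As $\tilde\bx_i=\bx_i$ on $\calI$, this shows that
\[
\Big\|\frac1n\sum_{i=1}^n\widehat w_i\tilde\bx_i^{\otimes q}
-\frac1n\sum_{i\in\calI}\bx_i^{\otimes q}\Big\|\lesssim_ph^q\,\beps^{\,1-\frac qp}.
\]
Adding the bound of Lemma \ref{lem:tensors} and restoring the units proves the
theorem.\qed

\begin{remark}[Unknown mean]\label{rem:mean}
Suppose that $\beps\le1$, that the clean observations are $\bmm+\bx_i$, and that a
rough estimate $\bmm_0$ with $\|\bmm_0-\bmm\|_2\le\kappa_p\|\bfSigma\|^{1/2}$ is
available. It may depend on the data; see \cite{DKP} for polynomial-time
constructions. Run the estimator on the observations minus $\bmm_0$. The set $\calI$
still satisfies \eqref{eq:good} for the vectors $\bx_i+\bmm-\bmm_0$, with $12p$
replaced by some $C_p$, and the argument of this section is deterministic. Moreover,
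$\frac1n\sum_{i\in\calI}(\bmm-\bmm_0)$ is within $13p\,\beps\,\|\bmm-\bmm_0\|_2$ of
$\bmm-\bmm_0$. Adding $\bmm_0$ to the output for $q=1$ therefore estimates $\bmm$
with the error stated in Theorem \ref{thm:main}.
\end{remark}

\end{document}
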